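\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,tikz,a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bO}{\mathbf{\Omega}}

\begin{document}

\title{Jittered Sampling in Several Partitions at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A jittered sample consists of $N$ independent uniform points conditioned to occupy every cell of a partition into $N$ sets of equal measure. We impose this condition for $k$ partitions at once, assuming that it has probability at least $e^{-kN}$. The assumption is automatic for $k\le2$ and cannot be dropped for $k\ge3$. For arbitrary measurable partitions of the unit square we prove
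$$ \EE D_N^*(\cP)\ \ge\ c\,\frac{(\log N)^{\frac1{k+1}}}{N^{1-\frac1{2k+2}}}, $$
and for $N=m^{k+1}$ we give $k$ grids that attain this up to a logarithmic factor. Thus the best exponents for one, two, three partitions are $3/4$, $5/6$, $7/8$. In dimension $d$ the same assumption gives the lower bound $c_dN^{-\frac12-\frac{k}{2(k+d-1)}}$, so that a discrepancy of $(\log N)^{O(1)}/N$ requires $k\gtrsim\log N/\log\log N$. The best exponent remains open when $d\ge3$ and $k\ge2$. The proof splits the sample into blocks and shows that the occupied cells carry too little information to locate the points of a block.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction.} The star discrepancy of a set $\cP\subset[0,1)^d$ of $N$ points is
$$ D_N^*(\cP)=\sup_{x\in[0,1]^d}\left|\frac{\#(\cP\cap[0,x))}{N}-|[0,x)|\right|, $$
where $|\cdot|$ denotes Lebesgue measure. For independent uniform points it has order $N^{-1/2}$. Jittered sampling draws one point from each of $N=m^d$ congruent cubes. Making a bound of Beck \cite{beck} explicit, Pausinger \& Steinerberger \cite{ps} proved that for large $N$ its expected discrepancy lies between
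$$ \frac{d}{10}\,N^{-\frac12-\frac1{2d}}\qquad\mbox{and}\qquad \sqrt{d\log N}\,N^{-\frac12-\frac1{2d}}. $$
They also considered arbitrary partitions into $N$ sets of equal measure and asked which of them is best. In the plane their exponent is $3/4$. At the other extreme, the binary nets of Niederreiter \cite{nied} reach $(\log N)/N$ by having one point in each cell of about $\log_2N$ partitions simultaneously. This paper is about what lies in between: how far can the exponent be improved with $k$ partitions, when nothing is assumed about the shape of the cells?

Let $\bO=(\Omega^1,\dots,\Omega^k)$ be partitions of $[0,1)^d$, each into $N$ measurable cells of measure $1/N$. A \emph{common transversal} is a set with exactly one point in every cell of every partition; see Figure \ref{fig}. Let $p(\bO)$ be the probability that $N$ independent uniform points form a common transversal. If $p(\bO)>0$, we write $\cP_{\bO}$ for the points conditioned on this event. The case $k=1$ is the construction in \cite{ps}. Latin hypercube sampling \cite{mbc} is an example with $k=d$, and multi-jittered sampling \cite{csw} is an example with $k=3$.

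\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=0.75]
\draw[xstep=2,ystep=1,gray,very thin] (0,0) grid (4,4);
\begin{scope}[xshift=6cm]
\draw[xstep=1,ystep=2,gray,very thin] (0,0) grid (4,4);
\end{scope}
\foreach \s in {0,6}
\foreach \x/\y in {0.4/0.7,1.6/1.3,3.3/0.3,2.5/1.8,1.2/2.5,0.7/3.6,2.8/2.3,3.6/3.3}
\node at (\x+\s,\y) {$\bullet$};
\end{tikzpicture}
\caption{The same eight points are jittered in two different grids.}\label{fig}
\end{figure}

The condition for a single partition has probability $N!/N^N\ge e^{-N}$. Accordingly, we call $\bO$ \emph{compatible} if
$$ p(\bO)\ge e^{-kN}. $$
Any two partitions are compatible. Indeed, the matrix $A=(N|\Omega^1_i\cap\Omega^2_j|)_{i,j}$ is doubly stochastic, so its permanent is at least $N!/N^N$ by the theorem of Egorychev \cite{ego} and Falikman \cite{fal}, and $p(\bO)=N!\operatorname{per}(A)/N^N$.

\subsection{Main result.} In the plane we determine the best exponent for every $k$.

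\begin{thm}\label{main}
There is an absolute constant $c>0$ such that, for all $k\ge1$ and $N\ge2$, any $k$ compatible partitions of $[0,1)^2$ satisfy
$$ \EE D_N^*(\cP_{\bO})\ \ge\ c\,\frac{(\log N)^{\frac1{k+1}}}{N^{1-\frac1{2k+2}}}. $$
If $N=m^{k+1}$ with an integer $m\ge2$, then the $m^i\times m^{k+1-i}$ grids, $1\le i\le k$, are compatible and satisfy
$$ \EE D_N^*(\cP_{\bO})\ \le\ 3\,\frac{\sqrt{(k+1)\log N}}{N^{1-\frac1{2k+2}}}. $$
\end{thm}

For example, a second partition improves the exponent from $3/4$ to $5/6$, and no pair of partitions into measurable sets of equal area gives a larger one. The two bounds have the same order for $k=1$. For $k\ge2$ they differ by a logarithmic factor, which we have not been able to remove.

The lower bound is the main point. It needs some hypothesis on $p(\bO)$, because three partitions can be arranged to dictate any point set we like.

\begin{prop}\label{force}
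Let $N$ be divisible by $6$, let $p_1,\dots,p_N\in[0,1)^d$ and let $\eta>0$. There are three partitions into $N$ sets of equal measure, with $p(\bO)>0$, such that every common transversal can be listed as $q_1,\dots,q_N$ with $\|q_i-p_i\|_\infty\le\eta$ for all $i$.
\end{prop}

Applied to a planar Hammersley set with $\eta=1/N$, this gives discrepancy $O((\log N)/N)$. Repeating one of the partitions gives such an example for every $k\ge3$.

\subsection{Relationship with prior results.} For the grid of $m^d$ cubes, Doerr \cite{doerr} found the order of the expected star discrepancy for all $m\ge d$. In particular, he showed that the factor $\sqrt{\log N}$ is necessary. Kiderlen \& Pausinger extended the partition principle of \cite{ps} to $\mathcal L_p$-discrepancies \cite{kp1} and found a partition whose mean square $\mathcal L_2$-discrepancy is smaller than that of the grid \cite{kp2}. These papers treat one partition and use the independence of the points, which is lost for $k\ge2$. Stratification in several grids is common in statistics and computer graphics \cite{csw,ckk,mbc,owen}, but we know of no earlier lower bound for several arbitrary partitions beyond those valid for all point sets.

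The cells of our grids are Niederreiter's elementary intervals of area $1/N$ in base $m$, without the two extreme shapes. We describe their common transversals by independent permutations, as Leobacher, Pillichshammer \& Schell \cite{lps} do for nets; the upper bound is then a routine martingale estimate. The count of information in the lower bound is modelled on the cell sampling method from the theory of data structures (Siegel \cite{siegel}; Panigrahy, Talwar \& Wieder \cite{ptw}). Here it is used to produce many conditionally independent sources of fluctuation.

\subsection{A general lower bound.} Our argument works in every dimension. It does not need cells of equal measure, nor one point per cell.

\begin{thm}\label{general}
Let $d\ge2$, $k\ge1$, $N\ge2$ and $\gamma\ge0$, and fix $k$ partitions of $[0,1)^d$, each into at most $N$ measurable cells. Suppose that the joint density of the random points $\cP=\{X_1,\dots,X_N\}$ is at most $e^{\gamma N}$ and depends only on the number of points in each cell of each partition. Then
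$$ \EE D_N^*(\cP)\ \ge\ \frac{c_d}{N}\left(e^{-2\gamma}N^{d-1}(\log N)^d\right)^{\frac1{2(k+d-1)}}, $$
where $c_d>0$ depends only on $d$.
\end{thm}

For compatible partitions we may take $\gamma=k$. Since $e^{-k/(k+d-1)}\ge e^{-1}$, we obtain, with a constant independent of $k$,
\begin{equation}\label{compat}
\EE D_N^*(\cP_{\bO})\ \ge\ \frac{c_d}{e}\,\frac{(\log N)^{\frac{d}{2(k+d-1)}}}{N^{\frac12+\frac{k}{2(k+d-1)}}}.
\end{equation}
In the other direction we have the following construction.

\begin{prop}\label{upper}
Let $d$ be even, let $k\ge1$ and $m\ge2$ be integers, and let $N=m^{(k+1)d/2}$. There are $k$ compatible grids in $[0,1)^d$ with
$$ \EE D_N^*(\cP_{\bO})\ \le\ \frac{d^{3/2}\sqrt{(k+1)\log N}}{N^{\frac12+\frac{k}{(k+1)d}}}. $$
For $d=2$ they are the grids of Theorem \ref{main}.
\end{prop}

The two exponents agree exactly when $d=2$ or $k=1$. Theorem \ref{main} is the case $d=2$ of \eqref{compat} and Proposition \ref{upper}.

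\subsection{Open questions.} For two partitions of $[0,1)^4$ our results place the best exponent between $2/3$ and $7/10$.

\begin{quote}
\textbf{Question.} What is the best exponent for $k\ge2$ compatible partitions in dimension $d\ge3$? Is it always attained by grids?
\end{quote}

In the plane only the logarithm is in doubt.

\begin{quote}
\textbf{Question.} For fixed $k\ge2$, can $(\log N)^{1/(k+1)}$ in Theorem \ref{main} be replaced by $\sqrt{\log N}$?
\end{quote}

\subsection{Organization of the paper.} Section 2 explains the exponent in the plane. Section 3 introduces a resampling procedure and proves two geometric lemmas. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 collects consequences and examples, and Section 7 proves Proposition \ref{force}.

\section{The idea in two dimensions}

This section is only an outline. It ignores logarithms, and nothing in it is used later.

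Split the sample at random into $B$ blocks of $M=N/B$ points. For each block and each partition, tell an observer which cells the block occupies. There are $\binom NM\approx(eB)^M$ possibilities each time, so the observer receives about $k\log B$ units of information per point. Given this information the blocks are \emph{independent}, whatever the partitions are. If the counting function $x\mapsto\#(\mbox{block}\cap[0,x))$ still has variance of order $1$ for a typical block, then the whole sample fluctuates by at least $\sqrt B$.

Counting functions take integer values. A much smaller variance would therefore mean that the observer knows the counting function exactly on most of the square. He could then follow a point through a chain of boxes of area about $1/M$, from a thin column to a thin row, and learn both of its coordinates to within $1/M$. This confines the points of the block to a set of area $M\cdot M^{-2}$, which takes $\log M$ units of information per point. He does not have that much when $B^k\ll M$. So we may take $B\approx N^{1/(k+1)}$, and $\sqrt B/N$ is the bound we are after.

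\section{Tools for the general case}

In this section and in Section 5 we work under the hypotheses of Theorem \ref{general}. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

\subsection{Known results.} We use the following four facts. Here $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs.

\begin{enumerate}
\item[(A)] (Schmidt \cite{schmidt}.) Any $N$ points in $[0,1)^2$, and hence in $[0,1)^d$ for $d\ge2$, satisfy $ND_N^*\ge c\log N$.
\item[(B)] (Hoeffding \cite{hoeff}.) Let $\xi$ be a sum of $n$ random variables with values in $[0,1]$ that are either independent or drawn without replacement from a finite list. Then $\EE e^{t(\xi-\EE\xi)}\le e^{t^2n/8}$ for all real $t$.
\item[(C)] (Contraction \cite[Section 5.3]{tal}.) If $w_1,\dots,w_T\in\RR^B$ and $\phi:\RR\to\RR$ is $1$-Lipschitz with $\phi(0)=0$, then
$$ \EE\max_i\sum_b\epsilon_b\phi(w_{i,b})\le\EE\max_i\sum_b\epsilon_bw_{i,b}. $$
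\item[(D)] (Talagrand's minoration \cite[Section 5.3]{tal}.) If $w_1,\dots,w_T\in[-1,1]^B$ have pairwise Euclidean distances at least $\alpha$, then
$$ \EE\max_i\sum_b\epsilon_bw_{i,b}\ge c\min\{\alpha\sqrt{\log T},\alpha^2\}. $$
\end{enumerate}

\subsection{Parameters.} Three constants depending only on $d$ will be fixed in this order: a small $\kappa\le1$, a small $\varepsilon\le1$ and a large $L$. The constants in this section do not depend on $\varepsilon$ or $L$. Put
$$ \Lambda=\left(e^{-2\gamma}N^{d-1}(\log N)^d\right)^{\frac1{k+d-1}},\qquad B=\lfloor\varepsilon\Lambda\rfloor. $$
We must show that $N\,\EE D_N^*(\cP)\ge c\sqrt\Lambda$. If $B<L(\log N)^2$, this follows from (A). From now on we assume
\begin{equation}\label{Blarge}
B\ge L(\log N)^2,
\end{equation}
and it suffices to prove $N\,\EE D_N^*(\cP)\ge c\sqrt B$. As $\Lambda\ge1$, we have $B\le\Lambda\le N^{1-1/d}\log N$. Hence \eqref{Blarge} makes $N$ as large as we wish once $L$ is large, and
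$$ M:=N/B\ \ge\ N^{1/d}/\log N. $$
Let $\ell$ be the integer for which $v:=2^{-\ell}$ satisfies
\begin{equation}\label{v}
\frac{\kappa}{2M\log N}<v\le\frac{\kappa}{M\log N}.
\end{equation}
Since $N$ is large, $2^\ell\le N^2$.

We call a set of $N$ points \emph{regular} if $D_N^*\le v$. By inclusion and exclusion, for every $t\ge1$,
\begin{equation}\label{reg}
\mbox{a regular set has at most $CtNv$ points in any box $R$ with $|R\cap[0,1)^d|\le tv$.}
\end{equation}
All boxes are axis-parallel.

\subsection{Resampling.} Split the indices $1,\dots,N$ into $B$ fixed blocks, of sizes $M_b\in[M/2,2M]$, and let $\cP_b$ be the set of points whose indices lie in block $b$. The density of $X=(X_1,\dots,X_N)$ is symmetric. Thus, given the unordered set $\cP$, each $\cP_b$ is a uniformly random subset of size $M_b$.

Let $H(X)$ list the number of points of each block in each cell of each partition. The number of values of $H$ is at most
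$$ \prod_{b=1}^B\binom{N+M_b-1}{M_b}^k\le\prod_{b=1}^B\left(\frac{2eN}{M_b}\right)^{kM_b}\le(4eB)^{kN}. $$
A \emph{record} is a measurable function $S$ of $X$ that determines $H$, takes at most $2^N(4eB)^{kN}$ values, and has level sets that are Cartesian products over the blocks. In particular, $H$ is a record.

The density of $X$ is constant on each level set of a record $S$. Given $S$, therefore, $X$ is uniform on that level set and the blocks are independent. To \emph{resample with respect to $S$} is to draw a second, conditionally independent, uniform element $X'$ of the same level set. Then $X'$ has the same law as $X$. We denote its point set by $\cP'$ and its blocks by $\cP_b'$.

\begin{lem}\label{compare}
For every record and every measurable $\cA\subset[0,1)^{dN}\times[0,1)^{dN}$,
$$ \PP\big((X,X')\in\cA\big)^2\le\left(2e^{2\gamma}(4eB)^k\right)^N|\cA|. $$
\end{lem}

\begin{proof}
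Let $\Sigma$ run over the level sets of positive measure, and put $a_\Sigma=|\cA\cap(\Sigma\times\Sigma)|$. Since $a_\Sigma\le|\Sigma|^2$,
$$ \PP\big((X,X')\in\cA\big)\le e^{\gamma N}\sum_\Sigma\frac{a_\Sigma}{|\Sigma|}\le e^{\gamma N}\sum_\Sigma\sqrt{a_\Sigma}. $$
Now use the Cauchy--Schwarz inequality and $\sum_\Sigma a_\Sigma\le|\cA|$.
\end{proof}

\subsection{A chain of boxes.} A \emph{shape} is a pair $s=(r,j)$ of integers with $1\le r\le d-1$ and $0\le j\le\ell$. Its half-widths are
$$ h_r(s)=2^{j-\ell},\qquad h_{r+1}(s)=2^{-j},\qquad h_t(s)=1\quad\mbox{for }t\ne r,r+1, $$
and their product is $v$. We number the shapes lexicographically by $1,\dots,J$, where $J=(d-1)(\ell+1)$. From one shape to the next, each half-width changes by a factor of at most $2$. For every coordinate $t$ there is a shape with $h_t=v$. By \eqref{v},
\begin{equation}\label{sparse}
JMv\le C\kappa,
\end{equation}
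with $C$ independent of $\kappa$. For $z\in[0,1)^d$ and a finite set $Y\subset[0,1)^d$, define
$$ R_s(z)=\{y\in\RR^d:|y_t-z_t|\le h_t(s)\mbox{ for all }t\},\qquad u_Y(z)=\#\{s:R_s(z)\cap Y=\emptyset\}, $$
and
$$ Z(Y)=\int_{[0,1)^d}8^{-d\,u_Y(z)}\,dz. $$
We have $u_Y=0$ on the cubes of half-width $v$ centred at the points of $Y$. The next lemma says that, on average, $Z(Y)$ is at most a constant times the total volume of these cubes.

\begin{lem}\label{chain}
Let $\kappa$ be sufficiently small. If $Y$ is a uniformly random subset, of a given size at most $2M$, of a regular set, then $\EE Z(Y)\le CMv^d$.
\end{lem}

\begin{proof}
The points $z$ with $u_Y(z)=J$ contribute at most $8^{-dJ}\le v^d$. Consider a point $z$ with $u:=u_Y(z)<J$. Call $s$ occupied if $R_s(z)$ meets $Y$, and for each occupied $s$ choose a point of $R_s(z)\cap Y$. Let $y_1,\dots,y_n$ be the distinct points chosen, in order of first appearance, and let $s_i$ be the shape at which $y_i$ first appears.

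For $i\ge2$, let $g_i\ge0$ be the length of the run of unoccupied shapes immediately before $s_i$. These runs are disjoint, so $G:=g_2+\dots+g_n\le u$. The point chosen at the shape $s_i-g_i-1$ is $y_{\pi(i)}$ for some $\pi(i)<i$. Comparing both points with $z$ gives
\begin{equation}\label{link}
|y_{i,t}-y_{\pi(i),t}|\le2^{g_i+2}h_t(s_i)\qquad(2\le i\le n,\ 1\le t\le d).
\end{equation}
Moreover, every shape is within $u$ steps of an occupied one. Applying this to a shape with $h_t=v$, we see that $z_t$ is within $2^uv$ of one of $y_{1,t},\dots,y_{n,t}$. Given $u$ and the $y_i$, the point $z$ is thus confined to a set of measure at most $(2^{u+1}nv)^d$. Summing over $u$ with the weight $8^{-du}$ gives
$$ \sum_{u\ge G}8^{-du}(2^{u+1}nv)^d\le Cn^dv^d4^{-dG}. $$

Now fix $n$ and the data $(s_i,\pi(i),g_i)_{i\ge2}$. By \eqref{reg}, the regular set contains at most $N\prod_{i\ge2}(C2^{dg_i}Nv)$ tuples of distinct points satisfying \eqref{link}. Each of them lies in $Y$ with probability at most $(2M/N)^n$. The expected number of such tuples in $Y$ is therefore at most $2M(CMv)^{n-1}2^{dG}$.

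There are at most $\binom J{n-1}(n-1)!\le J^{n-1}$ choices of the increasing sequence $s_2,\dots,s_n$ and the map $\pi$. The sum of $2^{-dG}$ over all $g_2,\dots,g_n$ is at most $2^{n-1}$. Altogether,
$$ \EE Z(Y)\le v^d+CMv^d\sum_{n\ge1}n^d(CJMv)^{n-1}, $$
with constants independent of $\kappa$. By \eqref{sparse} we can fix $\kappa$ so that $CJMv\le1/2$ in this series, and the lemma follows.
\end{proof}

\subsection{Overlaps.} Our test boxes are indexed by $\cT=\{1,\dots,d-1\}\times[-1,2]^2$, with planar Lebesgue measure on each of the $d-1$ sheets. To $\tau=(r,x,y)\in\cT$ we assign the anchored, possibly empty, box
$$ Q_\tau=\{z\in[0,1)^d:z_r<x,\ z_{r+1}<y\}. $$
For $p\in[0,1)^d$ and $s=(r,j)$, let
$$ A_s(p)=\{(r,x,y):|x-p_r|\le h_r(s),\ |y-p_{r+1}|\le h_{r+1}(s)\}\subset\cT. $$
This is a rectangle of area $4v$. For a finite set $Y$ put $\mu_Y=\sum_{q\in Y}\sum_s1_{A_s(q)}$. We call a pair $(p,s)$ with $p\in Y$ \emph{good} if
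$$ R_s(p)\cap Y=\{p\}\qquad\mbox{and}\qquad\int_{A_s(p)}\mu_Y\le C_0v, $$
and \emph{bad} otherwise.

\begin{lem}\label{overlap}
If $C_0=C_0(d)$ is sufficiently large and $Y$ is as in Lemma \ref{chain}, then the expected number of bad pairs is at most $CM$.
\end{lem}

\begin{proof}
Fix a point $p$ of the regular set and a shape $s=(r,j)$, and condition on $p\in Y$. The rest of $Y$ is drawn without replacement from the other $N-1$ points. By \eqref{reg}, it meets $R_s(p)$ with probability at most $CMv$. Next,
$$ \frac1v\int_{A_s(p)}\mu_Y=\sum_{q\in Y}g(q),\qquad\mbox{where}\quad g(q)=\sum_{j'=0}^\ell\frac{|A_s(p)\cap A_{(r,j')}(q)|}{v}. $$
The term with index $j'$ is at most $4\cdot2^{-|j-j'|}$, so $g(p)\le12$. That term vanishes unless $q$ lies in a box around $p$ that meets the unit cube in measure at most $16\cdot2^{|j-j'|}v$. If $q$ is uniform among the other $N-1$ points, then \eqref{reg} and the triangle inequality in $L^2$ give
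$$ \EE g(q)\le CJv,\qquad\big(\EE g(q)^2\big)^{1/2}\le C\sum_{j'}2^{-|j-j'|/2}\sqrt v\le C\sqrt v. $$
The variance of a sample sum without replacement is at most that with replacement. Hence $\sum_{q\in Y\setminus\{p\}}g(q)$ has mean at most $CJMv\le C$ and variance at most $CMv$. By Chebyshev's inequality it exceeds its mean by more than $1$ with probability at most $CMv$. For large $C_0$, the pair $(p,s)$ is therefore bad with conditional probability at most $CMv$. The expected number of bad pairs is at most $2M\cdot J\cdot CMv\le CM$.
\end{proof}

\section{Proof of the main statement: upper bound}

We prove Proposition \ref{upper}. Let $d=2a$ and write points as $(x,y)$ with $x,y\in[0,1)^a$. Let $\cD_i$ be the partition of $[0,1)^a$ into half-open cubes of side $m^{-i}$. Our grids are
$$ \Omega^i=\cD_i\times\cD_{k+1-i},\qquad1\le i\le k. $$
By the $i$-th digit of $x$ we mean the vector of the $i$-th base $m$ digits of its coordinates. It has $n=m^a$ possible values.

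\subsection{The distribution of the sample.} Conditioning on $\Omega^1$ gives one point for each choice of the first digit of $x$ and the first $k$ digits of $y$. All other digits are independent and uniform. We reveal the sample in $k+1$ steps, and in step $1$ we reveal every $y$ completely.

In step $i$, for $2\le i\le k$, we reveal the $i$-th digit of every $x$. By the condition for $\Omega^{i-1}$, each box of $\cD_{i-1}\times\cD_{k+1-i}$ contains exactly $n$ points; we call them a \emph{group}. The condition for $\Omega^i$ says that within each group the $i$-th digits of $x$ are distinct. The number of ways to achieve this does not depend on the earlier steps. Hence, given those steps, the digits are assigned by independent uniform bijections, one for each group.

In step $k+1$ we reveal the remaining digits of every $x$, which are independent and uniform. The same description shows that the grids are compatible:
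$$ p(\bO)=\frac{N!}{N^N}\left(\frac{n!}{n^n}\right)^{(k-1)N/n}\ge e^{-kN}. $$

\subsection{A single box.} Let $V,W\subset[0,1)^a$ be anchored boxes. For $1\le i\le k$, let $V_i(x)$ be the average of $1_V$ over the cube of $\cD_i$ containing $x$, and define $W_i$ in the same way. Put $V_{k+1}=1_V$. With sums over $(x,y)\in\cP_{\bO}$, let
$$ \xi_1=\sum V_1(x)\big(1_W(y)-W_k(y)\big),\qquad\xi_i=\sum\big(V_i(x)-V_{i-1}(x)\big)1_W(y)\quad(2\le i\le k+1). $$
The function $V_1(x)W_k(y)$ is constant on the cells of $\Omega^1$, so its sum over the sample is $N|V||W|$. Consequently
$$ \#\big(\cP_{\bO}\cap(V\times W)\big)-N|V||W|=\xi_1+\dots+\xi_{k+1}, $$
and $\xi_i$ is known after step $i$.

Say that a cube is \emph{cut} by $V$ if it meets both $V$ and its complement. The cubes of $\cD_i$ cut by $V$ have total measure at most $am^{-i}$, and the same holds for $W$. Put $n_0=a^2Nm^{-k}$.

Only the points whose $y$ lies in a cube of $\cD_k$ cut by $W$ contribute to $\xi_1$. There are at most $n_0$ of them, and their contributions are independent and centred. Given the first $k$ steps, the same is true of $\xi_{k+1}$, with $x$ and $V$ in place of $y$ and $W$.

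Now let $2\le i\le k$, condition on the earlier steps, and consider the group in a box $F\times F'$. Its contribution to $\xi_i$ is the centred sum of a sample without replacement from the $n$ values of $V_i$ on the subcubes of $F$. It vanishes if $F$ is not cut by $V$. It also vanishes if $F'$ is not cut by $W$, for then either none or all of the values are drawn. The boxes of the remaining groups have total measure at most $am^{-(i-1)}\cdot am^{-(k+1-i)}$, so they contain at most $n_0$ points.

Applying (B) conditionally at each step, we conclude that for all real $t$
$$ \EE\exp\big(t(\xi_1+\dots+\xi_{k+1})\big)\le\exp\big(t^2(k+1)n_0/8\big). $$

\subsection{All boxes.} Every anchored box lies between two anchored boxes with corners in $\{0,1/N,\dots,1\}^d$ whose measures differ by at most $d/N$. There are $N^d$ nonempty boxes of this kind. The usual bound for the maximum of subgaussian variables gives
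$$ N\,\EE D_N^*(\cP_{\bO})\le\sqrt{\tfrac12(k+1)n_0\log(2N^d)}+d\le\tfrac12d^{3/2}\sqrt{(k+1)Nm^{-k}\log N}+d. $$
The last term is at most the one before it, because $(k+1)d\ge4$ and $Nm^{-k}\log N\ge1$. Since $m^{k/2}=N^{k/((k+1)d)}$, Proposition \ref{upper} follows. \qed

\section{Proof of the main statement: lower bound}

We prove Theorem \ref{general}, in the notation of Section 3. By \eqref{Blarge} and \eqref{v}, for large $L$,
\begin{equation}\label{Nv}
Nv\ge\frac{\kappa B}{2\log N}\ge\sqrt B.
\end{equation}
If $\cP$ fails to be regular with probability greater than $0.01$, then $N\,\EE D_N^*(\cP)\ge0.01\sqrt B$ and we are done. So we assume that $\cP$ is regular with probability at least $0.99$. The same then holds for any resampled copy $\cP'$.

\subsection{Resampling changes the blocks.} Given a resampled copy, define
$$ f_b(\tau)=\#(\cP_b\cap Q_\tau)-\#(\cP_b'\cap Q_\tau),\qquad O_b=\{\tau\in\cT:f_b(\tau)\mbox{ is odd}\}. $$

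\begin{lem}\label{odd}
There are $\varepsilon,c_0>0$, depending only on $d$ and not on $L$, such that the following holds with $\beta=c_0B/\log N$. If we resample with respect to any record, then with probability at least $0.95$,
$$ \frac1{|\cT|}\sum_{b=1}^B|O_b|\ge\beta. $$
\end{lem}

\begin{proof}
Put $\bar Z=N^{-1}\sum_bM_bZ(\cP_b')$. Apply Lemma \ref{chain} given the unordered set $\cP'$, and Lemma \ref{overlap} given the unordered set $\cP$, whenever these are regular. By Markov's inequality there are constants $C_1,C_2$ such that each of the following has probability at least $0.98$:
\begin{enumerate}
\item[(i)] $\bar Z\le C_1Mv^d$;
\item[(ii)] the sets $\cP_1,\dots,\cP_B$ have at most $C_2N$ bad pairs in total.
\end{enumerate}
Call a pair $(p,s)$ with $p\in\cP_b$ \emph{empty} if $R_s(p)\cap\cP_b'=\emptyset$. The number of empty pairs is
$$ U=\sum_b\sum_{p\in\cP_b}u_{\cP_b'}(p). $$
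Let $K=C_2+1$, and let $\cA$ be the set of $(X,X')$ for which (i) holds and $U\le KN$. For fixed $X'$, integration with respect to Lebesgue measure and the weighted inequality of arithmetic and geometric means give
$$ \int8^{-dU}\,dX=\prod_bZ(\cP_b')^{M_b}\le\bar Z^N. $$
Hence $|\cA|\le(8^{dK}C_1Mv^d)^N$. By \eqref{v} and the definition of $\Lambda$,
$$ e^{2\gamma}Mv^d\le\frac{e^{2\gamma}B^{d-1}}{N^{d-1}(\log N)^d}=\frac{B^{d-1}}{\Lambda^{k+d-1}}. $$
As $B\le\varepsilon\Lambda$, Lemma \ref{compare} yields
$$ \PP\big((X,X')\in\cA\big)^2\le\left(2\cdot8^{dK}C_1(4e\varepsilon)^{k+d-1}\right)^N. $$
We fix $\varepsilon$ so small that the right side is at most $10^{-4}$ for all $k$ and $N$. With probability at least $0.95$, then, (ii) holds and $U>KN$. In that case at least $N$ pairs are both good and empty.

Let $(p,s)$ be such a pair, with $p\in\cP_b$ and $s=(r,j)$. The box $R_s(p)$ contains no point of $\cP_b'$ and no point of $\cP_b$ other than $p$. It places no restriction on the coordinates other than $r$ and $r+1$ of points in the unit cube. So for $0<x\le h_r(s)$ and $0<y\le h_{r+1}(s)$, the alternating sum of $f_b$ over the four points $(r,p_r\pm x,p_{r+1}\pm y)$ equals $1$. At least one of these four points lies in $O_b$. Integrating over $x$ and $y$ gives
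$$ |O_b\cap A_s(p)|\ge v. $$
Since the pair is good, $\mu_{\cP_b}$ exceeds $2C_0$ on a subset of $A_s(p)$ of area at most $v/2$. Thus $\tilde O_b=O_b\cap\{\mu_{\cP_b}\le2C_0\}$ meets $A_s(p)$ in area at least $v/2$. Summing over the good empty pairs,
$$ \frac{Nv}2\le\sum_b\int_{\tilde O_b}\mu_{\cP_b}\le2C_0\sum_b|O_b|. $$
The lemma follows from the first inequality in \eqref{Nv}.
\end{proof}

\subsection{Many separated test boxes.} The changes in the blocks might be the same for most test boxes. We rule this out by applying Lemma \ref{odd} to a finer record than $H$.

For a value $h$ of $H$ of positive probability, define
$$ \rho_h(\tau,\tau')=\sum_b\PP\big(f_b(\tau)-f_b(\tau')\mbox{ is odd}\ \big|\ H=h\big), $$
where we resample with respect to $H$. If $\chi_b\in\{0,1\}$ is the parity of $\#(\cP_b\cap Q_\tau)-\#(\cP_b\cap Q_{\tau'})$, then the $b$-th term equals $2\operatorname{var}(\chi_b\mid H=h)$. Let $T=\lfloor M\rfloor$. We call $h$ \emph{rich} if there are $T$ elements of $\cT$ whose pairwise $\rho_h$-distances exceed $\beta/4$.

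\begin{lem}\label{rich}
The value of $H$ is rich with probability at least $0.7$.
\end{lem}

\begin{proof}
For each $h$ of positive probability that is not rich, choose a maximal set $\cT_h\subset\cT$ with pairwise distances exceeding $\beta/4$. It has fewer than $T$ elements, and every $\tau\in\cT$ is within distance $\beta/4$ of one of them. Let $S$ consist of $H$ together with, when $H$ takes such a value $h$, the parities of $\#(\cP_b\cap Q_{\tau'})$ for all $b$ and all $\tau'\in\cT_h$. This adds at most $BT\le N$ bits. Given $H$, each of them depends on a single block. Hence $S$ is a record.

Resample with respect to $S$ and fix such an $h$. Given $\tau$, choose $\tau'\in\cT_h$ with $\rho_h(\tau,\tau')\le\beta/4$, and define $\chi_b$ as above. On the event $H=h$ the number $f_b(\tau')$ is even, so $f_b(\tau)$ is odd exactly when $\chi_b$ differs between the two copies. Therefore
$$ \PP\big(f_b(\tau)\mbox{ is odd}\ \big|\ H=h\big)=2\,\EE\big[\operatorname{var}(\chi_b\mid S)\ \big|\ H=h\big]\le2\operatorname{var}(\chi_b\mid H=h). $$
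Summing over $b$ and averaging over $\tau$, we find that $|\cT|^{-1}\sum_b|O_b|$ has conditional expectation at most $\beta/4$. It is thus at least $\beta$ with conditional probability at most $1/4$. Lemma \ref{odd} now gives $0.95\le\PP(H\mbox{ is rich})+1/4$.
\end{proof}

\subsection{Conclusion.} Resample with respect to $H$, condition on a rich value $h$, and choose $\tau_1,\dots,\tau_T$ with pairwise distances exceeding $\beta/4$. The random functions $f_1,\dots,f_B$ are now independent. Each is symmetric, because exchanging $\cP_b$ and $\cP_b'$ changes its sign. Moreover,
$$ \sum_bf_b(\tau)=\#(\cP\cap Q_\tau)-\#(\cP'\cap Q_\tau)\le ND_N^*(\cP)+ND_N^*(\cP'). $$
Writing $\EE_\epsilon$ for the expectation over independent signs, we obtain
\begin{equation}\label{symm}
2N\,\EE\big[D_N^*(\cP)\ \big|\ H=h\big]\ge\EE\Big[\EE_\epsilon\max_{i\le T}\sum_b\epsilon_bf_b(\tau_i)\ \Big|\ H=h\Big].
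\end{equation}
The inner expectation is always nonnegative.

Let $\phi(t)=\operatorname{dist}(t,2\ZZ)$ and $w_i=(\phi(f_b(\tau_i)))_{b\le B}\in\{0,1\}^B$. For $i\ne i'$, the squared distance $\|w_i-w_{i'}\|_2^2$ is a sum of independent Bernoulli variables, and its mean is $\rho_h(\tau_i,\tau_{i'})>\beta/4$. By Chernoff's bound it is less than $\beta/8$ with probability at most $e^{-\beta/32}$. Since $\beta\ge c_0L\log N$ by \eqref{Blarge} and $T\le N$, we can fix $L$ so large that
$$ T^2e^{-\beta/32}\le\frac12\qquad\mbox{and}\qquad\frac\beta8\ge\log T. $$
With conditional probability at least $1/2$, all the distances between the $w_i$ are then at least $\sqrt{\beta/8}$. On this event (C) and (D) give
$$ \EE_\epsilon\max_{i\le T}\sum_b\epsilon_bf_b(\tau_i)\ge\EE_\epsilon\max_{i\le T}\sum_b\epsilon_bw_{i,b}\ge c\sqrt{\beta\log T}\ge c\sqrt B, $$
where the last step uses $M\ge N^{1/d}/\log N$. Inserting this into \eqref{symm} and using Lemma \ref{rich}, we get $N\,\EE D_N^*(\cP)\ge c\sqrt B$. This proves Theorem \ref{general}, and with it Theorem \ref{main}. \qed

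\section{Remarks and Comments}

\subsection{The number of partitions needed for low discrepancy.} Fix $d\ge2$ and $\alpha>0$. If $k$ compatible partitions satisfy $\EE D_N^*(\cP_{\bO})\le(\log N)^\alpha/N$, then \eqref{compat} forces
$$ k\ge\left(\frac{d-1}{2\alpha}-o(1)\right)\frac{\log N}{\log\log N}\qquad\mbox{as }N\to\infty. $$
In the plane this order is attained for $\alpha=3/2$ along the sequence $N=m^m$. Indeed, with $k=m-1\sim\log N/\log\log N$, Theorem \ref{main} gives $N\,\EE D_N^*\le3m\sqrt{\log N}=o((\log N)^{3/2})$.

\subsection{Multi-jittered sampling.} For $N=m^2$, the method of \cite{csw} combines the $m\times m$ grid with $N$ vertical and $N$ horizontal strips. The $m$ points in the first column of the grid are matched to its $m$ vertical strips by a uniform permutation. With $t=\lfloor m/2\rfloor$, the number of points in $[0,t/N)\times[0,t/m)$ is therefore hypergeometric, with mean absolute deviation of order $\sqrt m$. Hence the expected discrepancy is at least a constant times $N^{-3/4}$. These three partitions do not improve the exponent of jittered sampling, whereas the three grids of Theorem \ref{main} raise it to $7/8$.

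\subsection{Choosing the best of many samples.} Suppose that we generate up to $e^{\gamma N}$ independent samples of $N$ independent uniform points, and keep one of them by any rule that sees only the cell counts in $k$ fixed partitions with at most $N$ cells each. The chosen sample has density at most $e^{\gamma N}$, and this density depends only on the counts. Theorem \ref{general} applies. For fixed $k$ and $\gamma$, no such rule beats the exponent of Theorem \ref{main} in the plane.

\subsection{The partition principle does not extend.} By \cite[Theorem 1.2]{ps}, one partition never increases the mean square $\mathcal L_2$-discrepancy of independent points. Two partitions can. Cut the left and right halves of the square into sets $F_1,\dots,F_N$ and $G_1,\dots,G_N$ of equal area, and put
$$ \Omega^1_i=F_i\cup G_i,\qquad\Omega^2_i=F_i\cup G_{i+1}, $$
with indices modulo $N$. If a common transversal meets $F_i$, then it misses $G_{i+1}$ and so meets $F_{i+1}$. It therefore lies entirely in one half of the square, and its $\mathcal L_2$-discrepancy is bounded below by an absolute constant.

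\section{Proof of Proposition \ref{force}}

\begin{proof}
Label the points $p_i$, and also the cells of each partition, by triples $(g,\alpha,x)$ with $1\le g\le N/6$, $\alpha\in\ZZ/3\ZZ$ and $x\in\ZZ/2\ZZ$. Choose $N$ disjoint small cubes in $[0,1)^d$, all of the same measure less than $1/N$, one within distance $\eta$ of each point. The cube of the point $(g,\alpha,x)$ is assigned to the cells
$$ (g,\alpha,x),\qquad(g,\alpha+1,x),\qquad(g,\alpha+2,x) $$
of the first, second and third partition, respectively.

Put $\sigma_0=\sigma_1=0$ and $\sigma_2=1$. Cut the rest of $[0,1)^d$ into $2N$ large pieces of equal measure, labelled $(g,\alpha,x_1,x_2,x_3)$ with $x_1+x_2+x_3=\sigma_\alpha$ in $\ZZ/2\ZZ$. Such a piece is assigned to the cell $(g,\alpha,x_i)$ of the $i$-th partition. Every cell then consists of one small cube and two large pieces, so it has measure $1/N$. One point from each small cube gives a common transversal, and hence $p(\bO)>0$.

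We show that there are no other common transversals. Take one and fix $g$. Let $t_\alpha$ and $n_\alpha$ be the numbers of its points in the small cubes and in the large pieces whose labels begin with $(g,\alpha)$. Two triples $(x_1,x_2,x_3)$ with the same sum agree in some position, so any two of these large pieces share a cell. Thus $n_\alpha\le1$. The first two partitions give
$$ n_\alpha+t_\alpha=2\qquad\mbox{and}\qquad n_\alpha+t_{\alpha-1}=2. $$
So $t_\alpha$ does not depend on $\alpha$, and it equals $1$ or $2$.

Suppose that it equals $1$, and let $(g,\alpha,y_\alpha)$ be the occupied small cubes. The occupied large piece of type $\alpha$ must use the three cells of that type that are left over, so
$$ (x_1,x_2,x_3)=(y_\alpha+1,\ y_{\alpha-1}+1,\ y_{\alpha-2}+1). $$
Then $\sigma_\alpha=y_0+y_1+y_2+1$ for every $\alpha$, which contradicts $\sigma_0\ne\sigma_2$. Hence $t_\alpha=2$ for all $\alpha$. Each small cube contains at most one point of the transversal, so each contains exactly one.
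\end{proof}

\end{document}
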